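\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Nk}{\mathcal{N}_k}

\begin{document}
\title{Locally Optimal Cooperation in Multitask Networks: When It Gains Nothing and When It Matches a Fusion Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multitask least-mean-squares (LMS) network in which every node selects its cooperation weights to minimize its own mean-square deviation (MSD). We assume white regressors, a fixed graph and a small step-size, with squared task differences of the order of the non-cooperative MSD. The outcome depends on whether the combined estimate is fed back into the adaptation step. With feedback and static tasks, exact local optimization gives a well-separated cluster no first-order gain, and on rings it has equilibria that are worse than good fixed weights by an arbitrarily large factor. Without feedback, and with a small lower bound on the self-weights, the result is reversed. If the tasks form an attractive Markov field on the graph, then every equilibrium asymptotically attains, at every node, the MSD of a fusion center that takes the best affine combination of all the local LMS iterates. The graph may have cycles and the tasks may form unknown clusters. For nondegenerate priors, the Markov condition is also necessary for this strategy, even if its weights are designed centrally. When the tasks vary ergodically, the same performance is reached in the long run by an online rule driven only by each node's own prediction errors.
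\end{abstract}

\section{Introduction}
Adaptive networks estimate parameters from streaming data without gathering the data at one site. In a diffusion strategy, each node alternates a stochastic-gradient step with an average over its neighborhood \cite{sayed}. In a multitask network, the nodes estimate different but related parameters \cite{chen14,nassif}. Averaging then trades variance for bias, and the weights determine whether cooperation helps. The best weights depend on how the tasks are related, which is seldom known.

A common response is to let each node optimize its own weights. The adaptive combiners of \cite{takahashi,chen15} minimize approximations of a node's instantaneous error. Wang, Tay and Hu \cite{wth} model the tasks as correlated random vectors and propose the Multitask Adapt, Inter-cluster cooperation, and then Combine (MAIC) strategy. Each node obtains its weights from a small quadratic program, derived by bounding a truncated expression for the network mean-square deviation (MSD). The method performs well in their simulations, but it comes with no optimality guarantee, and the case of unknown clusters is left open. This raises two questions. Would a node do better by optimizing its exact error? And can purely local optimization be globally optimal, although information circulates around cycles and each node ignores its effect on the others?

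Other work assumes or estimates the task relationships. The sample-optimal methods of \cite{even} use known dissimilarities and direct exchanges between similar agents. The works \cite{wan25,wan26} assume a Gaussian Markov prior, estimate its Laplacian from non-cooperative iterates, and insert the estimate into a regularized recursion. Their guarantees bound the effect of the estimation error for long parameter vectors. For single-task networks, Fernandez-Bes \emph{et al.} \cite{fb} introduced the decoupled recursion that we use below. They fitted its weights to prediction errors, observed that such fitting works poorly in standard diffusion, and analyzed the recursion for fixed weights. Agents that optimally combine their neighbors' estimates of a \emph{common} state are studied in \cite{mossel,dgh,kearns}, where aggregation can be inefficient. A related guessing game with equicorrelated private values appears in \cite{babus}. To our knowledge, it was not known for which task priors local optimization is globally optimal.

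In this paper, we consider white regressors on a fixed graph, and a step-size $\mu\to0$ with squared task differences of order $\mu$. Our contributions are the following.
\begin{itemize}
\item For static tasks, exact local optimization of MAIC gives a well-separated cluster no first-order gain (Theorem~\ref{th:maic}). On rings, it has equilibria that lose an arbitrarily large factor against the approximate rule of \cite{wth} (Proposition~\ref{pr:ring}).
\item Our main result concerns the decoupled recursion with self-weights at least $\mu^{1/6}$. If the tasks form an attractive Markov field on the graph, then \emph{every} equilibrium asymptotically matches, at \emph{every} node, the best affine fusion of all local LMS iterates. If the prior is nondegenerate and not of this type, then no choice of weights does so (Theorem~\ref{th:main}). For nondegenerate priors, local optimization therefore reaches the fusion center whenever any design of the weights can.
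\item For ergodic tasks, an online rule attains the same long-run performance without knowing the prior, the noise powers or the clusters (Theorem~\ref{th:online}). The parameter dimension is arbitrary, and each node broadcasts one vector per iteration. For arbitrary stationary task statistics, no node is worse off than without cooperation (Theorems~\ref{th:oracle} and~\ref{th:online}).
\end{itemize}
The central argument adapts the orthogonality argument of C\'ea's lemma \cite{cea}, and is close in spirit to Radner's theorem on team decisions \cite{radner}. Passing from equilibria to no-regret learning follows an idea of \cite{roughgarden}.

Section~\ref{s:model} presents the model and the two strategies. Section~\ref{s:analysis} analyzes their equilibria, and Section~\ref{s:adaptive} gives the adaptive implementation. Section~\ref{s:example} works out an example, and Section~\ref{s:concl} concludes.

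\emph{Notation.} The Euclidean norm is $\|\cdot\|$. For random vectors, $\ip ab=\E a^Tb$ and $|a|^2=\ip aa$. Matrices indexed by nodes act on stacks $a=(a_k)$ through the node index. We write $\ip ab_Q=\sum_{k,\ell}Q_{k\ell}\ip{a_k}{b_\ell}$ and $|a|_Q^2=\ip aa_Q$. A \emph{contrast} is a linear combination whose coefficients sum to zero. The all-ones vector is $\one$, and $\dagger$ denotes the pseudo-inverse.

\section{Problem Formulation and Multitask Diffusion}\label{s:model}
\subsection{Network and Data Model}
The network is a connected undirected graph with $N\ge2$ nodes and unweighted Laplacian $\Lambda$. The set $\Nk$ consists of node $k$ and its neighbors. At time $i$, node $k$ observes $u_{k,i}\in\mathbb R^M$ and
\[
d_{k,i}=u_{k,i}^Tw^\circ_{k,i}+v_{k,i}.
\]

\begin{Assumption}\label{a:data}
All regressors and noises are mutually independent, identically distributed over time, and independent of the tasks. The regressors satisfy $\E uu^T=I_M$, $\E\|u\|^2uu^T=\kappa I_M$ and $\E\|u\|^8<\infty$. The noise $v_{k,i}$ has zero mean, variance $\sigma_k^2>0$ and a finite fourth moment.
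\end{Assumption}
Here $\kappa\ge1$. White Gaussian regressors, rescaled to unit power, have $\kappa=M+2$.

\begin{Assumption}\label{a:stat}
The task process $(w^\circ_{k,i})_{k=1}^N$, $i\in\mathbb Z$, is stationary with finite fourth moments.
\end{Assumption}

\begin{Assumption}\label{a:prior}
For a deterministic vector $\overline w$,
\[
\ip{w^\circ_{k,i}-\overline w}{w^\circ_{\ell,j}-\overline w}=\rho^{|i-j|}R_{k\ell},\qquad R=\mu R_0,\qquad \rho=1-\theta\mu ,
\]
where $R_0$ and $\theta\ge0$ do not depend on $\mu$.
\end{Assumption}
The case $\theta=0$ is the model of \emph{static} random tasks in \cite{wth}. The case $\theta>0$ covers autoregressive tasks, and tasks that are redrawn at random times. The scaling of $R$ makes the task differences comparable with the estimation errors, so that the choice of weights matters. Asymptotic notation refers to $\mu\to0$. Its constants may depend on the graph, the regressor and noise laws, $R_0$, $\theta$, and the matrix $A$ below.

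The MSD of an estimate $x_{k,i}$ is $\zeta_k=|w^\circ_{k,i+1}-x_{k,i}|^2$. The non-cooperative LMS filter is
\begin{equation}\label{e:lms}
y_{k,i}=y_{k,i-1}+\mu u_{k,i}(d_{k,i}-u_{k,i}^Ty_{k,i-1}).
\end{equation}
We take $\mu\le1/(2\kappa)$ small enough for \eqref{e:lms} to have a stationary regime with finite fourth moments (Appendix~\ref{ap:online}), and we consider it in that regime. Its MSD is $V_k$, and $V=\max_kV_k$. For static tasks, $V_k=\mu M\sigma_k^2/(2-\kappa\mu)$.

Our benchmark is a \emph{fusion center} that knows all the statistics and receives all the iterates \eqref{e:lms} without delay. For node $k$, it outputs the combination $x^*_{k,i}=\sum_{\ell=1}^NF^*_{k\ell}y_{\ell,i}$ of smallest MSD, with real coefficients that sum to one. We denote this MSD by $\zeta_k^*$.

\subsection{Multitask Diffusion With and Without Feedback}
In MAIC \cite{wth}, the nodes are partitioned into known clusters with one task each, and
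\begin{equation}\label{e:maic}
\psi_{k,i}=x_{k,i-1}+\mu u_{k,i}(d_{k,i}-u_{k,i}^Tx_{k,i-1}),\qquad
\phi_{k,i}=\sum_\ell g_{\ell k}\psi_{\ell,i},\qquad
x_{k,i}=\sum_\ell a_{\ell k}\phi_{\ell,i}.
\end{equation}
The fixed matrix $A=(a_{\ell k})$ has one primitive doubly-stochastic block per cluster. The matrix $G=(g_{\ell k})$ is admissible if its $k$-th column is a probability vector supported on $k$ and the neighbors of $k$ in other clusters.

In the \emph{decoupled} strategy \cite{fb}, each node runs \eqref{e:lms} undisturbed and outputs
\begin{equation}\label{e:dec}
x_{k,i}=g_{kk}\,y_{k,i}+\sum_{\ell\in\Nk\setminus\{k\}}g_{\ell k}\,x_{\ell,i-1}.
\end{equation}
No clusters are specified. We call $G$ admissible for \eqref{e:dec} if its $k$-th column is a probability vector on $\Nk$ with $g_{kk}\ge\gamma$, for a given $\gamma\in(0,1)$. This lower bound limits the memory of \eqref{e:dec} to about $1/\gamma$ iterations. When $\gamma\gg\mu$, the strategy therefore cannot lower its MSD merely by adapting more slowly.

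\subsection{Locally Optimal Weights}
\begin{Definition}
An admissible $G$ is \emph{locally optimal}, or an \emph{equilibrium}, if the following holds in the steady state that it generates. For each $k$, with the vectors being combined held fixed, the $k$-th column of $G$ minimizes $|w^\circ_k-\phi_{k,i}|$ in \eqref{e:maic}, or $|w^\circ_{k,i+1}-x_{k,i}|$ in \eqref{e:dec}, over all admissible columns.
\end{Definition}
These are the rest points of a network in which every node keeps minimizing its exact one-step error. The local program (P2) of \cite{wth} minimizes
\begin{equation}\label{e:p2}
\mu^2M\sum_\ell g_{\ell k}^2\sigma_\ell^2+\Big|w^\circ_k-\sum_\ell g_{\ell k}w^\circ_\ell\Big|^2 .
\end{equation}
This is the same one-step error, computed as if the previous iterates were exact.

\section{Performance Analysis}\label{s:analysis}
From now on we drop the time index. We write $w_k$ for $w^\circ_{k,i+1}$, and a superscript $-$ refers to time $i-1$. An LMS step from $x_k^-$ produces
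\begin{equation}\label{e:step}
x_k^-+\mu(w^\circ_{k,i}-x_k^-)+\nu_{k,i},\qquad
|\nu_{k,i}|^2=\mu^2\big(M\sigma_k^2+(\kappa-1)|w^\circ_{k,i}-x_k^-|^2\big).
\end{equation}
The terms $\nu_{k,i}$ have zero mean given the tasks and the past data, and they are orthogonal for different pairs $(k,i)$. For static tasks, it follows that
\begin{equation}\label{e:psi}
|w_k-\psi_k|^2=(1-\beta)\zeta_k+\beta V_k,\qquad \beta=\mu(2-\kappa\mu)\in[\mu,1].
\end{equation}

\subsection{Local Optimization With Feedback}
\begin{Theorem}[No gain with feedback]\label{th:maic}
Let Assumptions~\ref{a:data}--\ref{a:prior} hold with static tasks. Then MAIC has a locally optimal $G$. Let $G$ be any such matrix, let $C$ be a cluster, and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The task of $C$ is at distance at least $3\sqrt V$, in the norm $|\cdot|$, from every convex combination of the tasks of the adjacent clusters.
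\item[(b)] All clusters are singletons, $G=I-g\Lambda$ for a scalar $g$, and $\frac1N\sum_k|w_k-\frac1N\sum_\ell w_\ell|^2\ge(1+\delta)V$ for a fixed $\delta>0$.
\end{enumerate}
Then $\zeta_k=(1+O(\sqrt\mu))\,\zeta_k^0$ for all $k\in C$, where $\zeta^0_k$ is the MSD without inter-cluster cooperation ($G=I$).
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{ap:maic}.\end{IEEEproof}

The mechanism is simplest for singleton clusters. If $g_{kk}>0$, local optimality makes $w_k-x_k$ orthogonal to $x_k-\psi_k$, and \eqref{e:psi} becomes
\[
\beta\,(V_k-\zeta_k)=|x_k-\psi_k|^2 .
\]
The gain is thus of second order in the cooperation weights. Weights of order $\mu$, which suffice for large gains when well chosen, give nothing at an equilibrium. Each node averages until the added bias cancels the reduction in variance.

\subsection{Decoupled Strategy: Arbitrary Task Statistics}
We first compare an equilibrium of \eqref{e:dec} with all graph-regularized estimators at once. Let $C$ be a set of nodes and $J$ a positive diagonal matrix indexed by $C$. Let $L$ be the Laplacian of weights $c_{k\ell}\ge0$ on the edges within $C$. Define $Q=J+L$ and $z=Q^{-1}Jy$, with stacks restricted to $C$. Also let
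\[
h=\frac1\gamma\Big(\E\max_{1\le k\le N}\|y_{k,i}-y_{k,i-1}\|^2\Big)^{1/2},\qquad
S=\sqrt V+h+\max_{c_{k\ell}>0}|w_k-w_\ell| ,
\]
where an empty maximum is zero.

\begin{Theorem}[Oracle inequalities]\label{th:oracle}
Under Assumptions~\ref{a:data} and~\ref{a:stat}, the strategy \eqref{e:dec} has a locally optimal $G$. Every such $G$ satisfies
\[
\zeta_k^*-2h(\sqrt V+h)\le\zeta_k\le V_k\quad\text{for all }k.
\]
Moreover, for all $C$, $J$ and $L$ such that $J_k\ge\gamma Q_{kk}$ on $C$,
\begin{align}
\sum_{k\in C}J_k\zeta_k&\le|z-w|_Q^2+10hS\Tr Q,\label{e:or1}\\
\sum_{k\in C}J_k(\zeta_k-\zeta_k^*)&\le|z-x^*|_Q^2+10hS\Tr Q.\label{e:or2}
\end{align}
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{ap:oracle}.\end{IEEEproof}

\subsection{Decoupled Strategy: Markov Tasks}
\begin{Definition}
The tasks are \emph{Markov on the graph} if the edges can be given conductances $c_{k\ell}\in[0,\infty]$ such that $|w_k-w_\ell|^2/\mu$ is the effective resistance between $k$ and $\ell$, for all pairs of nodes. The tasks are \emph{nondegenerate} if no nontrivial contrast of them vanishes almost surely.
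\end{Definition}
Under Assumption~\ref{a:prior}, both are properties of $R_0$ alone. The first is the second-moment form of the Laplacian Gaussian prior used in \cite{wan25}, whose density is proportional to $\exp(-\frac{M}{2\mu}\sum_{\text{edges}}c_{k\ell}\|w_k-w_\ell\|^2)$. Such a field is called attractive because $c_{k\ell}\ge0$. We do not assume Gaussianity. Edges of infinite conductance join nodes into clusters with a common task. On a tree, the condition says that the task differences along distinct edges are orthogonal.

\begin{Theorem}[Local optimality is global optimality]\label{th:main}
Let Assumptions~\ref{a:data}--\ref{a:prior} hold, and consider \eqref{e:dec} with $\gamma=\mu^{1/6}$.
\begin{enumerate}
\item[(a)] If the tasks are Markov on the graph, then every locally optimal $G$ satisfies
\[
\zeta_k=\big(1+O(\mu^{1/6})\big)\,\zeta_k^*\quad\text{for all }k .
\]
\item[(b)] If the tasks are nondegenerate and not Markov on the graph, then there is $\delta>0$ with the following property. For all small $\mu$, every admissible $G$, locally optimal or not, has $\zeta_k\ge(1+\delta)\zeta_k^*$ for some $k$.
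\end{enumerate}
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{ap:main}.\end{IEEEproof}

To see why cycles do no harm, ignore for a moment the delay and the inequality constraints, and take static nondegenerate Markov tasks. The fusion center then solves $Qx^*=Jy$, where $Q$ is positive definite and has the sparsity of the graph. The residual $r_k=(Qx-Jy)_k$ is a contrast of vectors available at node $k$. Local optimality makes $r_k$ orthogonal to $w_k-x_k$, and the optimality of $x^*$ makes it orthogonal to $w_k-x_k^*$. Subtracting and summing over $k$ gives $|x-x^*|_Q^2=0$. The nodes never need to know $Q$.

The benchmark $\zeta_k^*$ also limits strategies with feedback. The next result covers, in particular, diffusion regularized with the true Laplacian, when this is written in the form \eqref{e:maic}.

\begin{Proposition}\label{pr:sym}
Let Assumptions~\ref{a:data} and~\ref{a:stat} hold with static tasks and equal noise variances. Then MAIC with singleton clusters and any admissible symmetric $G$ satisfies $\sum_k\zeta_k\ge\frac{2-\kappa\mu}{2-\mu}\sum_k\zeta_k^*$.
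\end{Proposition}
\begin{IEEEproof}See Appendix~\ref{ap:rest}.\end{IEEEproof}

\section{Adaptive Implementation}\label{s:adaptive}
Let $X_{k,i}$ be the matrix with columns $y_{k,i}$ and $x_{\ell,i-1}$, $\ell\in\Nk\setminus\{k\}$. Let $\mathcal P_k$ be the Euclidean projection onto the admissible columns of node $k$. Starting from $x_{k,0}=y_{k,0}$ and any admissible $g_{k,1}$, each node runs \eqref{e:lms} together with
\begin{equation}\label{e:alg}
\begin{cases}
x_{k,i}=X_{k,i}\,g_{k,i},\\
g_{k,i+1}=\mathcal P_k\Big[g_{k,i}+i^{-1/2}\,(d_{k,i+1}-u_{k,i+1}^Tx_{k,i})\,X_{k,i}^Tu_{k,i+1}\Big].
\end{cases}
\end{equation}
This is online gradient descent \cite{zinkevich} on the node's own squared prediction error. Only $x_{k,i}$ is transmitted.

\begin{Theorem}[Learned weights]\label{th:online}
Let Assumptions~\ref{a:data} and~\ref{a:stat} hold, and let the task process be ergodic. Almost surely, the vector of time averages
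\[
\Big(\frac1T\sum_{i=1}^T\|w^\circ_{k,i+1}-x_{k,i}\|^2\Big)_{k=1}^N
\]
under \eqref{e:alg} stays bounded as $T\to\infty$, and each of its limit points $(\zeta_k)$ satisfies all the inequalities of Theorem~\ref{th:oracle}. If also Assumption~\ref{a:prior} holds, the tasks are Markov on the graph and $\gamma=\mu^{1/6}$, then $\zeta_k=(1+O(\mu^{1/6}))\zeta_k^*$ for all $k$.
\end{Theorem}
\begin{IEEEproof}See Appendix~\ref{ap:online}.\end{IEEEproof}

Static deterministic tasks are ergodic. For these, the same rule handles unknown clusters with no separation condition and no prior.

\begin{Corollary}\label{co:cl}
Let Assumption~\ref{a:data} hold, let the tasks be static and deterministic, and let $\gamma=\mu^{1/6}$. Let $C$ be a connected set of nodes with the same task. Almost surely, every limit point in Theorem~\ref{th:online} satisfies
\[
\zeta_k\le\big(1+O(\mu^{1/6})\big)\Big(\sum_{\ell\in C}V_\ell^{-1}\Big)^{-1}\quad\text{for all }k\in C,
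\]
uniformly in the tasks.
\end{Corollary}
\begin{IEEEproof}See Appendix~\ref{ap:rest}.\end{IEEEproof}
To first order, this is the MSD of the optimally weighted average of the LMS iterates of $C$.

\section{An Illustrative Example}\label{s:example}
The following example can be evaluated in closed form. Fix an integer $K\ge1$ and take a ring of $N=50K^2$ singleton clusters with a common noise variance $\sigma^2$. Let the tasks be static, with $R_0=\frac{M\sigma^2}{2K^2}\Lambda^\dagger$. The squared gap between neighboring tasks is then about $V/K^2$, so neighbors are very similar when $K$ is large.

\begin{Proposition}\label{pr:ring}
On this ring, under Assumptions~\ref{a:data}--\ref{a:prior} and for all small $\mu$, the following hold at every node.
\begin{enumerate}
\item[(i)] MAIC has a locally optimal matrix of the form $I-g\Lambda$, and every such matrix gives $\zeta_k=(1+O(\sqrt\mu))V$.
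\item[(ii)] MAIC with the weights that minimize \eqref{e:p2} gives $\zeta_k<3V/K$.
\item[(iii)] The strategy \eqref{e:dec}, with $\gamma=\mu^{1/6}$ and any locally optimal weights, gives $\zeta_k<V/K$.
\end{enumerate}
\end{Proposition}
\begin{IEEEproof}See Appendix~\ref{ap:rest}.\end{IEEEproof}
In this example, the approximation made in \cite{wth} is what produces the gain. Replacing \eqref{e:p2} by the exact one-step error can remove all of it. Part (i) concerns the equilibria that share the symmetry of the ring, and we make no claim about the others.

\section{Conclusion}\label{s:concl}
Exact local optimization of the cooperation weights can waste the whole cooperation gain when the combined estimate is fed back. When the local filters are kept separate, it asymptotically attains the performance of a fusion center for all attractive Markov priors, and for ergodic tasks the weights can be learned from local prediction errors. Our asymptotic statements concern a fixed graph and white regressors. The benchmark fuses the current LMS iterates, so it is not the centralized Kalman filter. We have not bounded the learning time of \eqref{e:alg}, and we do not claim that the exponent $1/6$ is sharp. Bounds that are uniform in the network size, and signed weights for non-attractive priors, remain open.

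\appendices
\section{Proof of Theorem~\ref{th:maic}}\label{ap:maic}
\emph{Existence.} If $a$ is independent of $u$, then $|(I-\mu uu^T)a|^2=(1-\beta)|a|^2$. Averaging does not increase $\max_k|a_k|$. The steady state of \eqref{e:maic} is therefore a series that converges in mean square, uniformly in $G$, and its second moments are continuous in $G$. Each $\psi_{\ell,i}$ contains the nonzero term $\mu u_{\ell,i}v_{\ell,i}$, which is orthogonal to all other terms. Each node's objective is thus strictly convex, so its minimizer is unique and continuous in $G$. Brouwer's theorem gives a locally optimal $G$.

\emph{A priori bounds.} Local optimality gives $|w_k-\phi_k|\le|w_k-\psi_k|$. By \eqref{e:psi} and convexity, $\max_k\zeta_k\le(1-\beta)\max_k\zeta_k+\beta V$. Hence
\begin{equation}\label{e:apriori}
|w_k-x_k|,\ |w_k-\psi_k|,\ |w_k-\phi_k|\le\sqrt V=O(\sqrt\mu).
\end{equation}
With Assumption~\ref{a:prior} and \eqref{e:step}, this yields $|\psi_\ell-\psi_k|=O(\sqrt\mu)$, $|\psi_k-x_k^-|=O(\mu)$ and $|\nu_k|^2=\mu^2M\sigma_k^2+O(\mu^3)$. Let $s_k=1-g_{kk}$ and $n=|C|$. A subscript $c$ denotes the average over $C$. Since $A$ is doubly stochastic, $x_c=\phi_c$.

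\emph{Weak weights give no gain.} Suppose that $s_k=O(\mu)$ on $C$. Then $|\phi_k-\psi_k|=O(\mu^{3/2})$. Since $g_{kk}>0$, node $k$ can move $\phi_k$ both toward and away from $\psi_k$, so
\begin{equation}\label{e:orth1}
\ip{w_k-\phi_k}{\phi_k-\psi_k}=0 .
\end{equation}
On $C$ we have
\[
x-\one x_c=(A^T-\one\one^T/n)\,\big(x^--\one x_c^-+(\phi-x^-)\big).
\]
The matrix here has spectral radius below one, and $|\phi_k-x_k^-|=O(\mu)$. By stationarity, $|x_k-x_c|=O(\mu)$. As $|x_c-x_c^-|=O(\mu)$, we also get $|\phi_k-x_c|=O(\mu)$. Now \eqref{e:orth1} gives
\[
\ip{w_c-x_c}{x_c-\psi_c}=\frac1n\sum_{k\in C}\ip{\phi_k-x_c}{\phi_k-\psi_k}=O(\mu^{5/2}).
\]
Hence $|w_c-\psi_c|^2=|w_c-x_c|^2+O(\mu^{5/2})$. On the other hand, \eqref{e:step} gives
\[
|w_c-\psi_c|^2=(1-\mu)^2|w_c-x_c|^2+n^{-2}\sum_{k\in C}|\nu_k|^2 .
\]
Solving for $|w_c-x_c|^2$ and using $|x_k-x_c|=O(\mu)$, we obtain
\[
\zeta_k=\frac{\mu M}{2n^2}\sum_{\ell\in C}\sigma_\ell^2+O(\mu^{3/2}),\qquad k\in C.
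\]
The same computation applies to $G=I$, for which $\phi=\psi$. It remains to show that $s_k=O(\mu)$ on $C$.

\emph{Case (a).} Let a bar denote the conditional expectation given the tasks. In steady state, $\bar\psi_k=\bar x_k+\mu(w_k-\bar x_k)$, so $|\bar x_c-\bar\psi_c|\le\mu\sqrt V$. We also have
\[
\bar x_c-\bar\psi_c=\frac1n\sum_{k\in C}\sum_{\ell\ne k}g_{\ell k}(\bar\psi_\ell-\bar\psi_k)=s_c\,(a-b).
\]
Here $a$ is a convex combination of the $\bar\psi_\ell$ in adjacent clusters, and $b$ is a convex combination of the $\bar\psi_k$ in $C$. By \eqref{e:apriori} and the hypothesis, $|a-b|\ge3\sqrt V-2\sqrt V$. Thus $s_c\le\mu$ and $s_k\le n\mu$.

\emph{Case (b).} We may assume $g>0$. We have $\bar x=Fw$ with $F=\mu(I-(1-\mu)G)^{-1}G$. An eigenvalue $\lambda>0$ of $\Lambda$ gives the eigenvalue $p=1-g\lambda$ of $G$ and the eigenvalue $f=\mu p/(1-(1-\mu)p)$ of $F$. If $p\ge0$, then $f\le\mu/(g\lambda)$, and otherwise $f<0$. Let $\lambda_2$ be the smallest positive eigenvalue of $\Lambda$. Then
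\[
V\ge\frac1N\sum_k|w_k-\bar x_k|^2\ge\max\Big\{0,\,1-\frac{\mu}{g\lambda_2}\Big\}^2(1+\delta)V .
\]
This forces $g=O(\mu)$, and completes the proof.

\section{Proof of Theorem~\ref{th:oracle}}\label{ap:oracle}
Let $B=\operatorname{diag}(g_{kk})$ and $P=G^T-B$, so that \eqref{e:dec} reads $x=By+Px^-$. The matrix $P$ is nonnegative, with row sums at most $1-\gamma$. The steady state $\sum_{t\ge0}P^tBy_{i-t}$ has second moments that are continuous in $G$, and each node's objective is convex. Kakutani's theorem therefore gives a locally optimal $G$.

The matrix $F(G)=(I-P)^{-1}B$ is nonnegative with unit row sums, and it is Lipschitz in $G$ on the admissible set. Put $\hat x=F(G)y$. The proof rests on three properties.
\begin{enumerate}
\item[(H1)] $\ip{x_k-w_k}{x_k-X_kg}\le0$ for every admissible column $g$ of node $k$, with $X_k$ as in Section~\ref{s:adaptive}.
\item[(H2)] $|x_k-\hat x_k|\le h$ and $|x_k^--\hat x_k|\le h$ for all $k$.
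\item[(H3)] $\ip{w_k-x_k^*}{\hat x_\ell-y_m}=0$ for all $k,\ell,m$.
\end{enumerate}
Property (H1) is the first-order condition for local optimality. Property (H3) holds because the optimality of $x_k^*$ makes $w_k-x_k^*$ orthogonal to every contrast of $y$.

For (H2), let $a_i=\max_k\|x_{k,i}-\hat x_{k,i}\|$ and $b_i=\max_k\|\hat x_{k,i}-\hat x_{k,i-1}\|$. Since $\hat x=By+P\hat x$, we have $x-\hat x=P(x^--\hat x)$. Hence
\begin{equation}\label{e:track}
\max_k\|x_{k,i-1}-\hat x_{k,i}\|\le a_{i-1}+b_i,\qquad a_i\le(1-\gamma)(a_{i-1}+b_i).
\end{equation}
The root mean square of $b_i$ is at most $\gamma h$. By Minkowski's inequality, that of $a_i$ is at most $(1-\gamma)h$, and (H2) follows. Note that (H2) and (H3) hold for every admissible $G$.

We now derive the theorem from (H1)--(H3). Property (H1) implies
\begin{equation}\label{e:best}
|x_k-w_k|\le|X_kg-w_k|\quad\text{for every admissible }g.
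\end{equation}
Taking $X_kg=y_k$ gives $\zeta_k\le V_k$. By (H2), $|\hat x_k-w_k|\le\sqrt V+h$ and
\begin{equation}\label{e:close}
\big|\zeta_k-|\hat x_k-w_k|^2\big|\le2h(\sqrt V+h).
\end{equation}
Since $\hat x_k-x_k^*=\sum_mF^*_{km}(\hat x_k-y_m)$, property (H3) gives
\begin{equation}\label{e:pyth}
|\hat x_k-w_k|^2=\zeta_k^*+|\hat x_k-x_k^*|^2 .
\end{equation}
The lower bound on $\zeta_k$ follows from \eqref{e:close} and \eqref{e:pyth}.

Next, for $k\in C$, define
\[
r_k=[Q(\hat x-z)]_k=J_k(\hat x_k-y_k)+\sum_{\ell}c_{k\ell}(\hat x_k-\hat x_\ell).
\]
Each difference on the right that has a nonzero coefficient has norm at most $2S$, so $|r_k|\le2SQ_{kk}$. The column $g$ with $g_{kk}=J_k/Q_{kk}$ and $g_{\ell k}=c_{k\ell}/Q_{kk}$ is admissible. By (H2), it satisfies
\[
Q_{kk}(x_k-X_kg)=r_k+t_k,\qquad|t_k|\le2hQ_{kk}.
\]
Applying (H1) to this column,
\[
\ip{\hat x_k-w_k}{r_k}=\ip{x_k-w_k}{r_k+t_k}-\ip{x_k-w_k}{t_k}+\ip{\hat x_k-x_k}{r_k}\le4hSQ_{kk}.
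\]
Summing over $C$ gives $\ip{\hat x-w}{\hat x-z}_Q\le4hS\Tr Q$. Each $r_k$ is a linear combination of differences $\hat x_\ell-y_m$. By (H3), the same inequality therefore holds with $w$ replaced by $x^*$.

The identity $2\ip{a-b}{a-c}_Q=|a-b|_Q^2+|a-c|_Q^2-|b-c|_Q^2$ now yields
\[
|\hat x-w|_Q^2\le|z-w|_Q^2+8hS\Tr Q,\qquad
|\hat x-x^*|_Q^2\le|z-x^*|_Q^2+8hS\Tr Q .
\]
Finally, $Q\succeq J$. Combining these bounds with \eqref{e:close} and \eqref{e:pyth} proves \eqref{e:or1} and \eqref{e:or2}.

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
All the estimates commute with a common shift of the tasks, so we take $\overline w=0$.

\emph{Second moments of the local filters.} By \eqref{e:step},
\[
y_{k,i}=\mu\sum_{t\ge0}(1-\mu)^tw^\circ_{k,i-t}+n_{k,i},
\]
where the $n_{k,i}$ are orthogonal across nodes and orthogonal to the tasks. Define the diagonal matrix $J$ by
\[
J_k^{-1}=|n_k|^2=\frac{\mu\,(M\sigma_k^2+(\kappa-1)V_k)}{2-\mu}.
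\]
Summing geometric series gives $\ip{y_k}{y_\ell}=(\alpha R+J^{-1})_{k\ell}$ and $\ip{w_k}{y_\ell}=\alpha'R_{k\ell}$, where
\[
\alpha=\frac{\mu\,(1+(1-\mu)\rho)}{(2-\mu)(1-(1-\mu)\rho)},\qquad
\alpha'=\frac{\mu\rho}{1-(1-\mu)\rho}.
\]
We have $\alpha\le1$ and $\alpha\to1/(1+\theta)$, and
\[
0\le1-\frac{\alpha'}{\alpha}=\frac{1-\rho}{1+(1-\mu)\rho}\le1-\rho .
\]
From $V_k=(1-2\alpha'+\alpha)R_{kk}+J_k^{-1}$ we get $V_k=O(\mu)$. Hence $\mu J\to J_\infty=\operatorname{diag}(2/(M\sigma_k^2))$. Since $1/\Tr J\le\zeta_k^*\le V_k$, each $\zeta_k^*$ is of exact order $\mu$. Also
\[
(\gamma h)^2\le\mu^2\sum_k(\kappa V_k+M\sigma_k^2),
\]
so $h=O(\mu/\gamma)$ and $S=O(\sqrt\mu)$.

\emph{The fusion center.} Suppose that the tasks are Markov. Let $Z$ be the indicator matrix of the clusters formed by the edges of infinite conductance, and let $L_0$ be the Laplacian of the finite conductances. Tasks agree within clusters, so $R_0=ZR_cZ^T$ for some $R_c$.

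The effective resistance between clusters $p$ and $q$ is $(e_p-e_q)^T(Z^TL_0Z)^\dagger(e_p-e_q)$ \cite{klein}. A centered Gram matrix is determined by its squared distances, so the centered version of $R_c$ equals $(Z^TL_0Z)^\dagger$. Consequently,
\begin{equation}\label{e:markov}
Z^TL_0R_0\,c=Z^Tc\quad\text{whenever }\one^Tc=0 .
\end{equation}
Define
\[
Q_0=J+\frac{L_0}{\alpha\mu},\qquad F^0=Z(Z^TQ_0Z)^{-1}Z^TJ,\qquad z^0=F^0y .
\]
The matrix $F^0$ has unit row sums and stays bounded as $\mu\to0$. If $\one^Tc=0$, then \eqref{e:markov} gives $Z^TJ(\alpha R+J^{-1})c=Z^TQ_0\,\alpha Rc$. Since $Rc$ lies in the range of $Z$, it follows that $F^0(\alpha R+J^{-1})c=\alpha Rc$. Thus
\[
\ip{z_k^0}{c^Ty}=\alpha(Rc)_k,\qquad\ip{x_k^*}{c^Ty}=\ip{w_k}{c^Ty}=\alpha'(Rc)_k .
\]
Choose $c$ with $c^Ty=z_k^0-x_k^*$, and subtract. The Cauchy--Schwarz inequality and the bound $\alpha\,c^TRc\le|c^Ty|^2$ give
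\[
|c^Ty|^2=(\alpha-\alpha')(Rc)_k\le(1-\rho)\sqrt{R_{kk}}\;|c^Ty| .
\]
Therefore
\begin{equation}\label{e:z0}
|z_k^0-x_k^*|=O(\mu^{3/2}).
\end{equation}

\emph{Part (a).} Let $\Lambda_0$ be the unweighted Laplacian of the edges of infinite conductance. Set
\[
Q=Q_0+\frac{\epsilon}{\mu\gamma}\Lambda_0 .
\]
For a sufficiently small constant $\epsilon>0$ and all small $\mu$, we have $J_k\ge\gamma Q_{kk}$. Moreover, $\Tr Q=O(1/(\mu\gamma))$.

Let $z=Q^{-1}Jy$. Since $\Lambda_0z^0=0$, we have $Q(z^0-z)=r^0$, where $r^0=Q_0z^0-Jy$. Each $r^0_k$ is a contrast of $y$ with coefficients $O(1/\mu)$, so $|r_k^0|^2=O(1/\mu)$. Also $Z^Tr^0=0$, so each of the $M$ coordinates of $r^0$ lies in the range of $\Lambda_0$. For a vector $r$ in that range,
\[
r^TQ^{-1}r=\max_a\,(2a^Tr-a^TQa)\le\frac{\mu\gamma}{\epsilon}\,r^T\Lambda_0^\dagger r .
\]
Hence $|z^0-z|_Q^2=O(\gamma)$. By \eqref{e:z0}, $|z^0-x^*|_Q^2=O(\mu^2/\gamma)$. Applying \eqref{e:or2} to the whole network gives
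\[
\sum_kJ_k(\zeta_k-\zeta_k^*)\le O\big(\gamma+\mu^2/\gamma+\sqrt\mu/\gamma^2\big)=O(\mu^{1/6}).
\]
By the lower bound in Theorem~\ref{th:oracle}, each summand is at least $-O(\sqrt\mu/\gamma)$. Hence $\zeta_k-\zeta_k^*=O(\mu^{7/6})$ for every $k$, which proves (a).

\emph{Part (b).} Let $L_0$ now be the pseudo-inverse of the centered version of $R_0$. It is positive semidefinite, and by nondegeneracy its kernel is spanned by $\one$. Then \eqref{e:markov} holds with $Z=I$. The derivation of \eqref{e:z0} used neither the sparsity nor the signs of $L_0$. So \eqref{e:z0} holds, with
\[
F^0=Q_0^{-1}J\ \longrightarrow\ F^\infty=\big(J_\infty+(1+\theta)L_0\big)^{-1}J_\infty .
\]

If (b) fails, there are $\mu\to0$ and admissible matrices $G_\mu$ with $\zeta_k\le\zeta_k^*+o(\mu)$ for all $k$. By (H2), $h=o(\sqrt\mu)$ and \eqref{e:pyth}, we get $|\hat x_k-x_k^*|^2=o(\mu)$. Hence $|\hat x_k-z_k^0|^2=o(\mu)$. Since $|c^Ty|^2\ge\sum_\ell c_\ell^2/J_\ell$ for every $c$, it follows that $F(G_\mu)\to F^\infty$.

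The limit is invertible, so
\[
F(G_\mu)^{-1}=B^{-1}(I-P)\ \longrightarrow\ I+(1+\theta)J_\infty^{-1}L_0 .
\]
The off-diagonal entries on the left are nonpositive and vanish outside the edges. The same is then true of $L_0$. Thus $L_0$ is the Laplacian of nonnegative conductances on the graph, and its effective resistances are $|w_k-w_\ell|^2/\mu$. The tasks are then Markov, a contradiction.

\section{Proof of Theorem~\ref{th:online}}\label{ap:online}
By Assumption~\ref{a:data},
\[
\E\|(I-\mu uu^T)a\|^4=\big(1-4\mu+O(\mu^2)\big)\|a\|^4
\]
uniformly over deterministic $a$. For small $\mu$, the series obtained by iterating \eqref{e:lms} therefore converges in $L^4$. It defines $y_i$ as a stationary function of the tasks, regressors and noises. These are jointly ergodic, because an ergodic process and an independent i.i.d.\ process are jointly ergodic.

Since $\max_k\|x_{k,i}\|\le\max_k\|y_{k,i}\|+(1-\gamma)\max_k\|x_{k,i-1}\|$, the fourth moments of $x_i$ are bounded uniformly in $i$. We write $\operatorname{av}$ for $\frac1T\sum_{i=1}^T$, with $T\to\infty$.

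\begin{Lemma}\label{le:av}
Let $(\xi_i)$ be real, stationary, ergodic and integrable. Almost surely, the following hold for every bounded real sequence $(b_i)$.
\begin{enumerate}
\item[(i)] If $\operatorname{av}|b_i|\to0$, then $\operatorname{av}|b_i\xi_i|\to0$.
\item[(ii)] If $\E\xi_i=0$ and $\operatorname{av}|b_i-b_{i-1}|\to0$, then $\operatorname{av}b_i\xi_i\to0$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
For (i), use $|b_i\xi_i|\le m|b_i|+\sup_j|b_j|\,|\xi_i|1_{\{|\xi_i|>m\}}$, apply the ergodic theorem, and let $m\to\infty$.

For (ii), fix $j$. Re-indexing, part (i) applied to $b_{i-j}-b_i$, and $\xi_T/T\to0$ show that $\operatorname{av}b_i\xi_{i+j}-\operatorname{av}b_i\xi_i\to0$. Averaging over $0\le j<m$ gives
\[
\limsup_T|\operatorname{av}b_i\xi_i|\le\sup_j|b_j|\;\E\Big|\frac1m\sum_{j=0}^{m-1}\xi_j\Big| .
\]
The right side tends to zero as $m\to\infty$, by the $L^1$ ergodic theorem.
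\end{IEEEproof}

\emph{Regret.} Fix a node and drop its index. Let $\mathcal F_i$ be generated by the whole task process and the data up to time $i$. Put
\[
q_i=-(d_{i+1}-u_{i+1}^Tx_i)X_i^Tu_{i+1}.
\]
Then $\E[q_i|\mathcal F_i]=X_i^T(x_i-w^\circ_{i+1})$, and the fourth-moment bounds give $\sup_i\E\|q_i\|^2<\infty$. Hence $\sum_ii^{-3/2}\|q_i\|^2<\infty$ almost surely. By Kronecker's lemma, $\operatorname{av}i^{-1/2}\|q_i\|^2\to0$.

For any admissible $g$, the projection in \eqref{e:alg} gives
\[
2(g_i-g)^Tq_i\le\sqrt i\,\big(\|g_i-g\|^2-\|g_{i+1}-g\|^2\big)+i^{-1/2}\|q_i\|^2 .
\]
Since $\|g_i-g\|^2\le2$, summation shows that $\limsup\operatorname{av}(g_i-g)^Tq_i\le0$.

The martingale differences $(g_i-g)^T(q_i-\E[q_i|\mathcal F_i])$ have bounded variances, so their averages tend to zero almost surely. They are affine in $g$, so this holds for all $g$ simultaneously. Therefore
\begin{equation}\label{e:regret}
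\limsup_T\ \operatorname{av}\,(x_i-w^\circ_{i+1})^T(x_i-X_ig)\le0\quad\text{for all admissible }g .
\end{equation}
We also have $\operatorname{av}\|g_{i+1}-g_i\|^2\le\operatorname{av}i^{-1}\|q_i\|^2\to0$.

\emph{Reduction to (H1)--(H3).} Let $G_i$ collect the weights at time $i$, and put $F_i=F(G_i)$ and $\hat x_i=F_iy_i$. The matrices $F_i$ are bounded, and $\operatorname{av}\|F_i-F_{i-1}\|^2\to0$. The inequalities \eqref{e:track} remain valid, and
\[
b_i\le\max_k\|y_{k,i}-y_{k,i-1}\|+\|F_i-F_{i-1}\|_\infty\max_k\|y_{k,i-1}\| .
\]
By Lemma~\ref{le:av}(i) and the ergodic theorem, $\limsup\operatorname{av}b_i^2\le(\gamma h)^2$. Minkowski's inequality in \eqref{e:track} then gives $\limsup\operatorname{av}a_i^2\le(1-\gamma)^2h^2$. In particular, all the time averages are bounded.

Take any sequence of horizons $T$ along which the averages in the theorem converge. Pass to a subsequence along which the time-averaged inner products of the finitely many sequences $x_k,x_k^-,\hat x_k,y_k,w_k$ all converge. Redefine $\ip\cdot\cdot$ as this limit. It is a positive semidefinite bilinear form, and by ergodicity it takes its former values on $y$ and $w$.

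Property (H1) follows from \eqref{e:regret}, and (H2) follows from the bounds above. For (H3), write
\[
(w^\circ_{k,i+1}-x^*_{k,i})^T(\hat x_{\ell,i}-y_{m,i})=\sum_n[F_i]_{\ell n}\;(w^\circ_{k,i+1}-x^*_{k,i})^T(y_{n,i}-y_{m,i}).
\]
In each term, the last factor is a stationary ergodic sequence with zero mean, so Lemma~\ref{le:av}(ii) applies. Appendix~\ref{ap:oracle} now gives the inequalities of Theorem~\ref{th:oracle}. The proof of Theorem~\ref{th:main}(a) uses the weights only through these inequalities, so it applies as well.

\section{Proofs of Corollary~\ref{co:cl} and Propositions~\ref{pr:sym} and~\ref{pr:ring}}\label{ap:rest}
\emph{Corollary~\ref{co:cl}.} For static tasks, $y=w+n$ with orthogonal noises and $|n_k|^2=V_k$. Neither $V_k$ nor $h=O(\mu/\gamma)$ depends on the tasks.

In \eqref{e:or1}, take $J_k=1/V_k$, and let $L$ be $\epsilon/(\mu\gamma)$ times the unweighted Laplacian of $C$, with $\epsilon$ a small constant. Then $S=O(\sqrt\mu)$ and $z-w=Q^{-1}Jn$. Hence
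\[
|z-w|_Q^2=\Tr\,(I+J^{-1/2}LJ^{-1/2})^{-1}=1+O(\gamma),
\]
because $C$ is connected. It follows that $\sum_{k\in C}\zeta_k/V_k\le1+O(\mu^{1/6})$, so the claimed bound holds for some node of $C$.

For adjacent $k,\ell\in C$, apply \eqref{e:best} with $X_kg=\gamma y_k+(1-\gamma)x_\ell^-$. This gives $\sqrt{\zeta_k}\le\sqrt{\zeta_\ell}+\gamma\sqrt V$, which extends the bound to all of $C$.

\emph{Proposition~\ref{pr:sym}.} Let $p_j$ be the eigenvalues of $G$. Put $\tau_j=(1-\mu)p_j$ and $f_j=\mu p_j/(1-\tau_j)$. By \eqref{e:step}, the steady state is
\begin{equation}\label{e:modes}
x_i=Fw+\sum_{t\ge0}(1-\mu)^tG^{t+1}\nu_{i-t},\qquad F=\mu(I-(1-\mu)G)^{-1}G .
\end{equation}
The total variance of the second term is at least
\[
\mu^2M\sigma^2\sum_j\frac{p_j^2}{1-\tau_j^2}=M\sigma^2\sum_jf_j^2\,\frac{1-\tau_j}{1+\tau_j}\ge\frac{2-\kappa\mu}{2-\mu}\,V\sum_jf_j^2 .
\]
The fusion center could use $Fy$, which has the same bias and total variance $V\sum_jf_j^2$. The claim follows.

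\emph{Proposition~\ref{pr:ring}.} Let $V_0=\mu M\sigma^2/2=(1+O(\mu))V$ and $\varepsilon=V_0/K^2$, so that $R=\varepsilon\Lambda^\dagger$. The eigenvalues of $\Lambda$ are
\[
\lambda_j=4\sin^2(\pi j/N)\ge16\min(j,N-j)^2/N^2,\qquad0\le j<N .
\]
Comparison with an integral gives
\begin{equation}\label{e:H}
\frac1N\sum_j\frac1{1+K^2\lambda_j}\le\frac1N+\frac{\pi}{4K}<\frac1K .
\end{equation}

(i) By symmetry and uniqueness, the best-response map of Appendix~\ref{ap:maic} sends $\{I-g\Lambda:0\le g\le1/2\}$ into itself. It therefore has a fixed point in this set. The task dispersion in Theorem~\ref{th:maic}(b) is $\varepsilon\Tr\Lambda^\dagger/N=\varepsilon(N^2-1)/(12N)>4V_0$, so that theorem applies.

(ii) By symmetry and strict convexity, the minimizer of \eqref{e:p2} puts the same weight $g$ on both neighbors. Since $(\Lambda R\Lambda)_{kk}=2\varepsilon$, the objective is
\[
2\mu V_0\big((1-2g)^2+2g^2\big)+2\varepsilon g^2 .
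\]
Its minimizer is $g=2K^2\mu/(1+6K^2\mu)$. In \eqref{e:modes}, we then have $f_j\to\varphi_j=1/(1+2K^2\lambda_j)$.

By symmetry, all the $\zeta_k$ are equal. Equations \eqref{e:step} and \eqref{e:modes} give $\zeta_k=O(\mu)+O(\mu)\zeta_k$, so $|\nu_k|^2=(1+O(\mu))\,2\mu V_0$. Up to $o(\mu)$, mode $j$ thus contributes the variance $V_0\varphi_j$ and the squared bias $2V_0\varphi_j(1-\varphi_j)$. Their sum is at most $3V_0\varphi_j$, and \eqref{e:H} gives the claim.

(iii) In mode $j$, the estimator $(I+K^2\Lambda)^{-1}y$ has error $(1+o(1))V/(1+K^2\lambda_j)$. Its MSD is the same at all nodes, so \eqref{e:H} gives $\limsup_{\mu\to0}\zeta_k^*/V<1/K$. The tasks are Markov on the ring, and Theorem~\ref{th:main}(a) completes the proof.

\end{document}
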